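\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\bbr}{{\mathbb R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cH}{{\mathcal H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[High Gaussian minima on Cantor sets]
{High minima of non-smooth Gaussian processes on self-similar Cantor sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60G15, 60F10. Secondary 60G70, 60G52, 28A80.}
\keywords{Gaussian process, minima, Cantor set, harmonic measure, small ball problem}

\begin{abstract}
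We find the second term in the asymptotics of $\log P(\min_K X>u)$ when $K$ is a self-similar Cantor set of dimension $D$, built from disjoint subintervals by increasing similarities. The process $X$ is either a fractional Brownian motion of index $H<1/2$ pinned outside $K$, or a stationary Gaussian process whose covariance is convex and has a second derivative with the same singularity at the origin, up to a power error. The term is $-(c+o(1))u^q$ with $c>0$, where $q$ is determined by the multifractal spectrum of the harmonic measure of a stable process on $K$. We prove that $D/(1+H)<q<D/(D+H)$. Thus the exponent $D/(D+H)$ suggested by the small ball problem in the uniform norm is never the right one. There is no log-periodic factor, not even on the middle-third set. For the Ornstein-Uhlenbeck process, in contrast, the exponent is $2D/3$ and the limit $c$ need not exist.
\end{abstract}

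\maketitle

\section{Introduction}
\label{sec:intro}

Consider a continuous centered Gaussian process $X$ with covariance function $R$, indexed by a compact set $K\subset\bbr$. Suppose that
\begin{equation}\label{e:opt}
\sigma_*^2=\min_{\nu}\int_K\int_K R(s,t)\,\nu(ds)\,\nu(dt)>0\,,
\end{equation}
the minimum being over probability measures on $K$, and let $\nu_*$ be a minimizer. Define the correction $\Delta(u)$ by
\[
P\Bigl(\min_{t\in K}X(t)>u\Bigr)=\exp\Bigl\{-\frac{u^2}{2\sigma_*^2}-\Delta(u)\Bigr\}\,.
\]
The large deviation result of \cite{AMS} says that $\Delta(u)=o(u^2)$. For very smooth processes on an interval, $\nu_*$ consists of finitely many atoms and, barring a degeneracy, $\Delta(u)/\log u$ converges to their number; see \cite{CS}.

Non-smooth processes on an interval were taken up by \cite{WCS}, who linked $\Delta$ to small ball probabilities. They proved that $\Delta(u)$ is of order $u^{2/3}$ for Markov processes whose optimal measure dominates a multiple of the Lebesgue measure. They also proved that $\Delta(u)=O(u^{1/(1+H)})$ if $\nu_*$ has full support and the increments are of size at most $C|t-s|^H$. Recently \cite{DHN} showed that this order is attained by the fractional Brownian motion with $H<1/2$. They also found exact asymptotics in several cases where the most likely path touches the level at finitely many points. The overshoot and the location of the minimum are studied in \cite{HN}.

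The two bounds of \cite{WCS} come from two different small ball problems. The lower bound on $\Delta$ uses the norm of $L^1(\nu_*)$. The upper bound confines the process to a band of constant width $\vep$. On a set of dimension $D$ this costs $u\vep+\vep^{-D/H}$, which suggests the order $u^{D/(D+H)}$. In the examples above the two bounds have the same order, so they do not reveal which problem governs high minima.

This paper answers that question, and finds the asymptotics of $\Delta$ in a setting where the optimal measure is singular and not explicit. Let $K$ be a self-similar Cantor set of dimension $D$, generated by increasing similarities that map its convex hull to disjoint intervals, and let $0<H<1/2$. Let $X$ be a fractional Brownian motion pinned at a point outside $K$, or a stationary process with a convex covariance satisfying $R''(t)=bt^{2H-2}(1+O(t^\delta))$ as $t\downarrow0$. Our main result, Theorem \ref{t:main}, is that
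\begin{equation}\label{e:intro}
\lim_{u\to\infty}u^{-q}\Delta(u)\ \text{ exists in }(0,\infty),\qquad\text{where}\quad \frac{D}{1+H}<q<\frac{D}{D+H}\,.
\end{equation}
The exponent $q$ depends only on $K$ and $H$. It is computed from the harmonic measure on $K$ of the symmetric stable process of index $1+2H$.

The existence of the limit may be unexpected. The middle-third set has only a discrete group of scaling symmetries, and small ball asymptotics in such a setting come with a periodic function of the logarithm of the radius; see \cite{Naz}. Here the optimal measure destroys the periodicity. This and the strict upper bound on $q$ both follow from a rigidity property of the optimal measure, which fails in the Markov case. For the Ornstein-Uhlenbeck process the exponent equals the lower end $2D/3$ of the range in \eqref{e:intro}, and the limit can fail to exist.

Several ideas in the proofs are borrowed. The change of measure and the convexity argument for full support are from \cite{WCS}. Treating harmonic measure on a Cantor set as a Gibbs measure, and comparing its blow-ups, goes back to \cite{Car} and to Makarov and Volberg (see \cite{Vol}) in the case of planar Brownian motion. The adaptive partitions are those of \cite{BS}. Small deviations in $L^p$ of a prescribed fractal measure were studied by \cite{LLS}, who obtained a limit for non-arithmetic self-similar measures by a renewal argument. Our renewal argument is also close in spirit to \cite{Lal}. In the present problem the constraint is one-sided, the measure has to be found and is not self-similar, and non-arithmeticity has to be proved.

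Section \ref{sec:measure} describes the optimal measure and defines $q$. Section \ref{sec:order} determines the order of $\Delta$ in terms of $\nu_*$ on an arbitrary compact subset of the line, under a two-sided Sobolev bound on the covariance. The order is that of the small ball problem in $L^1(\nu_*)$. The limit \eqref{e:intro} is proved in Section \ref{sec:limit}, and Section \ref{sec:examples} contains two examples. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{The optimal measure on a Cantor set}
\label{sec:measure}

Let $m\ge2$ and let $\phi_i(t)=r_it+s_i$, $1\le i\le m$, with $0<r_i<1$. We assume that the intervals $\phi_i([0,1])$ are disjoint and ordered from left to right, with $\phi_1(0)=0$ and $\phi_m(1)=1$. In this section and in Section \ref{sec:limit}, $K$ is the nonempty compact set with $K=\bigcup_i\phi_i(K)$, and $0<H<1/2$. The dimension $D\in(0,1)$ of $K$ solves $\sum_ir_i^D=1$.

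For a word $w=w_1\dots w_n$ of length $|w|=n$ put $\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_n}$ and $r_w=r_{w_1}\cdots r_{w_n}$. Write $w|j=w_1\dots w_j$, and $B_w=\phi_w(B)$ for a set $B$. For $t\in K$, let $t|n$ be the word of length $n$ with $t\in K_{t|n}$. Let $a$ be the shortest distance between two of the intervals $\phi_i([0,1])$, and set
\[
U=(-a/4,1+a/4),\qquad V=(-a/2,1+a/2)\,.
\]
Then $\overline{U_i}\subset U$, $V_i\subset V$ and $V_w\cap K=K_w$.

We consider processes of two kinds.
\begin{itemize}
\item[(S)] $X$ is stationary, its covariance function $R$ is convex on $[0,\infty)$ and $C^2$ on $(0,\infty)$, and $R''(t)=bt^{2H-2}(1+O(t^\delta))$ as $t\downarrow0$, for some $b,\delta>0$.
\item[(F)] $E(X(t)-X(s))^2=|t-s|^{2H}$, and $X(x_0)=0$ for some $x_0\notin K$. In this case we put $b=H(1-2H)$.
\end{itemize}
By the first variation in \eqref{e:opt}, on any compact set $K$ a probability measure $\nu_*$ is optimal if and only if
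\begin{equation}\label{e:KKT}
\int R(s,t)\,\nu_*(ds)\ge\iint R\,d\nu_*\,d\nu_*\quad\text{for all }t\in K\,,
\end{equation}
and then equality holds on the support of $\nu_*$.

Let $Z$ be the symmetric stable process of index $\alpha=1+2H\in(1,2)$, with L\'evy density $J(x)=|x|^{-1-\alpha}$ and generator $\cL$. It hits every point, and points are regular. For a nonempty compact set $E$, let $\omega_E^x$ be the law of the first point of $E$ visited by $Z$ when it starts at $x$. We use the following classical facts; see \cite{Port} for (P1), \cite{BKK} for (P2), and \cite{BGR} and \cite{IW} for (P3).
\begin{itemize}
\item[(P1)] The function $t\mapsto\int|t-y|^{2H}\omega_E^x(dy)-|t-x|^{2H}$ is constant on $E$. Also, $\psi=c_\alpha|\cdot|^{2H}*\cL\psi$ for $\psi\in C_c^2(\bbr)$.
\item[(P2)] The Green function $G_O$ of an open set $O\ne\bbr$ is symmetric, continuous and positive on $O\times O$, and zero elsewhere. The function $h=G_O(x,\cdot)$ is bounded. If $\tau$ is the exit time from an open set $O'\subset O\setminus\{x\}$, then $h(y)=E_yh(Z_\tau)$.
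\item[(P3)] Starting at $x\in(-\rho,\rho)$, the exit point from $(-\rho,\rho)$ has the density $c'_\alpha(\rho^2-x^2)^{\alpha/2}(y^2-\rho^2)^{-\alpha/2}|x-y|^{-1}$, $|y|>\rho$. The exit point from a bounded open set $O$ has, outside $\overline O$, the density $\int G_O(x,z)J(z-y)\,dz$.
\end{itemize}
The kernel $|t-y|^{2H}$ is strictly conditionally negative definite. Hence:
\begin{itemize}
\item[(P4)] If a signed measure $\eta$ on $K$ has total mass zero and $|\cdot|^{2H}*\eta$ is constant on $K$, then $\eta=0$.
\end{itemize}

Call a pair $(E,x)$ \emph{admissible} if $E$ is compact, $E\cap V=K$ and $x\notin E\cup V$. For a measure $\lambda$ with support $K$, its \emph{blow-up} at a word $w$ is the probability measure $\lambda^w(B)=\lambda(B_w)/\lambda(K_w)$, $B\subset K$. Note that $(\lambda^w)^{w'}=\lambda^{ww'}$.

\begin{theorem}\label{t:M}
There is a unique probability measure $\omega$ on $K$ such that $|\cdot|^{2H}*\omega$ is constant on $K$. There are constants $\theta,\gamma\in(0,1)$ and a set $\cM$ of mutually equivalent probability measures on $K$ with the following properties.

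(a) The set $\cM$ contains $\omega$, and the normalized restriction of $\omega_E^x$ to $K$ for every admissible pair. It is closed under blow-ups.

(b) For $\lambda,\lambda'\in\cM$, the function $\log(d\lambda'/d\lambda)$ has a version that is bounded in absolute value by $C$ and oscillates by at most $C\theta^{|w|}$ on each $K_w$. The set $\cM$ is compact in the metric $\varrho(\lambda,\lambda')=\sup_K|\log(d\lambda'/d\lambda)|$.

(c) $\lambda(K_w)\ge cr_w^{1-\gamma}$ for all $\lambda\in\cM$ and all $w$.
\end{theorem}

\begin{proof}
Fix an admissible pair. Let $h=G_{E^c}(x,\cdot)$, $G_w=G_{U_w\setminus K}$, $G=G_{U\setminus K}$, and
\[
f_w(z)=\int_{U_w^c}J(z-y)h(y)\,dy,\quad z\in U_w\,.
\]
Since $h$ vanishes on $K$, (P2) and (P3) give $h=G_wf_w$ on $U_w$. Split the integral defining $f_{wi}$ over $U_w^c$ and $U_w\setminus U_{wi}$, and rescale. This shows that the functions $F_w=f_w\circ\phi_w$ on $U$ satisfy $F_{wi}=T_iF_w$, where
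\[
T_iF(z)=F(\phi_iz)+\int_{U\setminus U_i}J(\phi_iz-y)\,GF(y)\,dy\,.
\]
The operators $T_i$ are positive and do not depend on the pair.

Let $\psi\in C_c^\infty(U_w)$ and let $\tau$ be the exit time from $U_w\setminus K$. Dynkin's formula, used twice, and the symmetry of $G_w$ give
\[
\int\psi\,d\omega_E^x=\int h\,\cL\psi=\int_{U_w}f_w\,(\psi+G_w\cL\psi)=\int_{U_w}f_w(z)E_z\psi(Z_\tau)\,dz\,.
\]
Let $\varpi^z$ be the law of the first point of $K$ visited from $z$, restricted to the event that this happens before $Z$ leaves $U$. We have shown that
\begin{equation}\label{e:rep}
\omega_E^x(B_w)=r_w\int_UF_w(z)\,\varpi^z(B)\,dz,\quad B\subset K\,.
\end{equation}

Put $\kappa(z)=\dist(z,U^c)^{-\alpha}$. We claim that
\begin{equation}\label{e:harnack}
F_w\le C\kappa\inf F_w\,.
\end{equation}
The pair $(\phi_w^{-1}E,\phi_w^{-1}x)$ is admissible, so it suffices to treat the empty word. Write $F=F_\emptyset$ and $S=\int_{U^c}h(y)(1+|y|)^{-1-\alpha}dy$. Then $0<S\le C\inf F$. Let $y\in(-a/3,1+a/3)$ and $2a/5\le\rho\le a/2$. By (P2), $h(y)$ is at most the mean of $h$ at the exit point from $(-\rho,1+\rho)$. As in \cite{Bog}, average this bound over $\rho$. Since $\alpha/2<1$, (P3) gives $h(y)\le CS$. Inserting this in the definition of $F$ yields $F\le CS\kappa$, which proves \eqref{e:harnack}.

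Fix a compact interval $I\subset U\setminus K$ of positive length. The function $G(y,z)$ is bounded away from zero for $z\in I$ and $y$ near the endpoints of $U_i$. Therefore
\begin{equation}\label{e:doeblin}
T_ig\ge g\circ\phi_i+c\kappa\int_Ig\qquad\text{for all }g\ge0\,.
\end{equation}
Also, $G\kappa\le C$ by (P3), because $\kappa\asymp\int_{U^c}J(\cdot-y)\,dy$. Hence $T_i\kappa\le C\kappa$. Together with \eqref{e:harnack} and \eqref{e:doeblin}, this gives
\begin{equation}\label{e:step}
F_{wi}\asymp\kappa\inf F_w,\qquad \inf F_{wi}\ge(1+c)\inf F_w\,.
\end{equation}

Multiply $h$ and $\omega_E^x$ by the constant that makes the restriction $\lambda$ of $\omega_E^x$ to $K$ a probability measure. Then $\inf F\asymp1$, by \eqref{e:step} and by \eqref{e:rep} with $|w|=1$. The same two formulas give $\lambda(K_w)\ge cr_w(1+c)^{|w|}$, which is (c) for $\lambda$.

Let $\lambda'$ and $F'_w$ come from a second admissible pair, and let $a_w$ and $b_w$ be the infimum and the supremum of $F_w'/F_w$. For $|w|=1$ both lie in $[c,C]$. The functions $F'_w-a_wF_w$ and $b_wF_w-F'_w$ are nonnegative, and so are their images under $T_i$. One of them, say $g$, has $\int_Ig\ge c(b_w-a_w)\inf F_w$. By \eqref{e:doeblin} and \eqref{e:step}, $T_ig\ge c(b_w-a_w)F_{wi}$. Thus
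\[
[a_{wi},b_{wi}]\subset[a_w,b_w],\qquad b_{wi}-a_{wi}\le\theta(b_w-a_w)
\]
for some $\theta<1$. By \eqref{e:rep}, $a_w\lambda\le\lambda'\le b_w\lambda$ on $K_w$. This proves the estimates in (b) for $\lambda$ and $\lambda'$.

Let $\cM$ be the $\varrho$-closure of the set of all such $\lambda$. The estimates pass to the closure, which is compact by the Arzel\`a-Ascoli theorem. It is closed under blow-ups by the self-similarity of $Z$. Finally, let $\omega\in\cM$ be a limit point of $\omega_K^x$ as $x\to\infty$. Since $|t-x|^{2H}-|t'-x|^{2H}\to0$, (P1) shows that $|\cdot|^{2H}*\omega$ is constant on $K$. Uniqueness follows from (P4).
\end{proof}

Part (b) implies that
\begin{equation}\label{e:contract}
\varrho\bigl(\lambda^w,(\lambda')^w\bigr)\le C\theta^{|w|},\quad\lambda,\lambda'\in\cM\,.
\end{equation}
Let $w$ be a nonempty word and $w^n$ its $n$-fold repetition. By \eqref{e:contract}, $\lambda^{w^n}$ converges geometrically fast to the unique $\lambda_w\in\cM$ with $(\lambda_w)^w=\lambda_w$. In particular, $\lambda_1$ and $\lambda_m$ are the limits of the blow-ups of $\omega$ at the two ends of $K$. The next theorem is the rigidity property mentioned in the introduction. Its proof ends with the uniqueness argument of \cite{Riesz}.

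\begin{theorem}\label{t:rigid}
The measures $\lambda_1$ and $\lambda_m$ are not proportional on any set $K_w$.
\end{theorem}

\begin{proof}
Let $\omega_n$ be the image of $\omega/\omega(K_{1^n})$ under $\phi_1^{-n}$. It is carried by $[0,\infty)$, its restriction to $V$ is $\omega^{1^n}$, and $|\cdot|^{2H}*\omega_n$ is constant on $K$. By Theorem \ref{t:M}(c), $\omega_n([0,y])\le Cy$ for $y\ge1$, and $\omega_n(\phi_1^{-1}K_2)\ge c$. Hence a subsequence converges vaguely to a measure $\Gamma_1$ that obeys the same growth bound, equals $\lambda_1$ on $V$, and charges $(1,\infty)$.

For $k\ge2$ and distinct $t_0,\dots,t_k\in K$, let $\psi(y)$ be the divided difference of $t\mapsto|t-y|^{2H}$ at these points. Then $\int\psi\,d\omega_n=0$. The function $\psi$ is continuous and is $O(|y|^{2H-2})$ at infinity. Since $2H<1$, the growth bound lets us pass to the limit, so $\int\psi\,d\Gamma_1=0$. In the same way we obtain a measure $\Gamma_m$ on $(-\infty,1]$ that has at most linear growth, equals $\lambda_m$ on $V$, and annihilates all these functions $\psi$.

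Suppose that $\lambda_1=c\lambda_m$ on $K_w$. Then $\Gamma=\Gamma_1-c\Gamma_m$ vanishes on $V_w$. The set $K_w$ has no isolated points, so we may let $t_0,\dots,t_k$ tend to one point $t\in K_w$. Since $2H$ is not an integer, this gives
\[
\int|t-y|^{2H}(t-y)^{-k}\,\Gamma(dy)=0,\quad k\ge2\,.
\]
So the image of the finite signed measure $|t-y|^{2H-2}\Gamma(dy)$ under $y\mapsto1/(t-y)$ has bounded support and zero moments of all orders. Hence $\Gamma=0$. This is impossible, because $\Gamma$ agrees with $\Gamma_1$ on $(1,\infty)$.
\end{proof}

We can now define the exponent. For $\lambda\in\cM$ put
\[
p_w(\lambda)=r_w^H\lambda(K_w),\qquad\tau_w(\lambda)=-\log p_w(\lambda)\,.
\]
Then $\tau_{ww'}(\lambda)=\tau_w(\lambda)+\tau_{w'}(\lambda^w)$. For single letters, $c\le\tau_i(\lambda)\le\bar\tau$ with a constant $\bar\tau$. By Theorem \ref{t:M}(b), the sums $S_n(x)=\sum_{|w|=n}p_w(\omega)^x$, $0\le x\le1$, satisfy $S_{n+k}\asymp S_nS_k$. By subadditivity, $S_n(x)\asymp e^{n\Phi(x)}$ for some function $\Phi$. The bounds on $\tau_i$ show that $\Phi$ is continuous and strictly decreasing. Also $\Phi(0)>0>\Phi(1)$. Thus there is a unique $q\in(0,1)$ such that
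\begin{equation}\label{e:q}
\sum_{|w|=n}\bigl(r_w^H\omega(K_w)\bigr)^q\asymp1,\quad n\ge1\,.
\end{equation}
Fix a Banach limit, and let $v(\lambda)$ be its value on the sequence $\sum_{|w|=n}p_w(\lambda)^q$, $n\ge1$. Then $v\asymp1$ on $\cM$, the function $\log v$ is Lipschitz, and
\begin{equation}\label{e:v}
v(\lambda)=\sum_{i=1}^mp_i(\lambda)^q\,v(\lambda^i)\,.
\end{equation}

\begin{theorem}\label{t:q}
(a) We have $D/(1+H)<q<D/(D+H)$.

(b) The numbers $L(w)=\tau_w(\lambda_w)$ generate a dense subgroup of $\bbr$.
\end{theorem}

\begin{proof}
By \eqref{e:q} and Theorem \ref{t:M}(c), the sequence $\bigl(\sum_ir_i^{(1+H-\gamma)q}\bigr)^n$ is bounded. Hence $(1+H-\gamma)q\ge D$, which gives the first inequality.

Suppose that $q\ge q_0=D/(D+H)$, and let $\lambda$ maximize $v$ over $\cM$. By \eqref{e:v} and H\"older's inequality,
\[
1\le\sum_{|w|=n}p_w(\lambda)^q\le\sum_{|w|=n}\lambda(K_w)^{q_0}(r_w^D)^{1-q_0}\le1\,.
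\]
Equality forces $\lambda(K_w)=r_w^D$ for all $w$. Then $\lambda$ is fixed by every blow-up, so $\lambda_1=\lambda_m$. This contradicts Theorem \ref{t:rigid}.

For (b), suppose that all $L(w)$ lie in a discrete subgroup $\mathbb G$. Let $g=\log(d\lambda_1/d\lambda_m)$. Given $t,t'\in K$, consider the words $x=(t|n)1^n$ and $y=(t'|n)m^n$. We have
\[
L(xy)-L(x)-L(y)=\log\frac{\lambda_x(K_x)}{\lambda_{xy}(K_x)}+\log\frac{\lambda_y(K_y)}{(\lambda_{xy})^x(K_y)}\,.
\]
Let $n\to\infty$. By \eqref{e:contract}, $\lambda_x$ and $(\lambda_{xy})^x$ tend to $\lambda_1$, while $\lambda_y$ and $\lambda_{xy}$ tend to $\lambda_m$. So the right side tends to $g(t)-g(t')$, which therefore lies in $\mathbb G$. Being continuous, $g$ is constant on some $K_w$. This again contradicts Theorem \ref{t:rigid}.
\end{proof}

We return to the problem \eqref{e:opt}.

\begin{theorem}\label{t:nu}
Under (S) or (F), any optimal measure $\nu_*$ has support $K$ and a continuous density with respect to $\omega$. It is carried by a set of Hausdorff dimension at most $Hq/(1-q)<D$.
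\end{theorem}

\begin{proof}
If $x\notin K\cup V_w$, then $(\phi_w^{-1}K,\phi_w^{-1}x)$ is admissible. By Theorem \ref{t:M}, for every $x\notin K$ the measure $\omega_K^x$ therefore has a positive continuous density $M(x,\cdot)$ with respect to $\omega$, and
\begin{equation}\label{e:martin}
M(x,t)\le C/\omega(K_w)\quad\text{for }t\in K_w,\ x\notin V_w\,.
\end{equation}
Under (F), (P1) shows that $\int R(s,\cdot)\,\omega_K^{x_0}(ds)$ is constant on $K$. So $\omega_K^{x_0}$ is optimal by \eqref{e:KKT}. It is the only optimal measure, because the functional in \eqref{e:opt} is strictly convex.

Assume (S). As in \cite{WCS}, the function $R*\nu_*$ is convex on each bounded gap of the support of $\nu_*$, and it decreases away from the support on the two unbounded ones. Both properties are strict near the support. Hence $R*\nu_*<\sigma_*^2$ off the support, and by \eqref{e:KKT} the support is $K$.

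We may assume that $2H+\delta<1$. On $[-1,1]$ write $R(t)=R(0)-b_1|t|^{2H}+R_1(t)$, where $b_1=b/(2H(1-2H))$ and $R_1$ has compact support, with $|R_1^{(j)}(t)|\le C|t|^{2H+\delta-j}$ for $j=0,1,2$. A smooth dyadic partition of unity splits $R_1$ into functions $\psi_n\in C_c^2$, $n\ge0$, supported where $|t|\asymp2^{-n}$. By scaling,
\[
|\cL\psi_n(x)|\le C2^{n(1-\delta)}(1+2^n|x|)^{-1-\alpha}.
\]
Summing over $n$ and using (P1), we get $R_1=b_1|\cdot|^{2H}*k$ for a function $k$ with $\int k=0$ and $|k(x)|\le C\min(|x|^{\delta-1},|x|^{-1-\alpha})$. So $|\cdot|^{2H}*(\nu_*-k*\nu_*)$ is constant on $K$. By (P1) and (P4),
\begin{equation}\label{e:sweep}
\nu_*=\omega+\int_{\bbr\setminus K}(k*\nu_*)(x)\,\omega_K^x\,dx\,.
\end{equation}

Put
\[
A_n=\max_{|w|\le n}\frac{\nu_*(K_w)}{\omega(K_w)},\qquad I_w=\frac1{\omega(K_w)}\int_{V_w}(|k|*\nu_*)(x)\,dx\,.
\]
Let $|w|=n$. For $j<n$, the points of $K_{w|j}\setminus K_{w|(j+1)}$ are at distance at least $ar_{w|j}/2$ from $V_w$. Using also Theorem \ref{t:M}(c), we obtain, for some $\theta_1<1$,
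\[
I_w\le C\sum_{j=0}^nr_wr_{w|j}^{\delta-1}\frac{\nu_*(K_{w|j})}{\omega(K_w)}
\le CA_n\sum_{j=0}^n\Bigl(\frac{r_w}{r_{w|j}}\Bigr)^\gamma r_{w|j}^\delta\le CA_n\theta_1^n\,.
\]
Evaluate \eqref{e:sweep} on $K_w$, and split the integral over $V^c$, the sets $V_{w|j}\setminus V_{w|(j+1)}$, and $V_w$. On $V_w$ use $\omega_K^x(K_w)\le1$, and elsewhere use \eqref{e:martin}. This gives $A_n\le C+C\sum_{j\le n}\theta_1^jA_j$, so the sequence $(A_n)$ is bounded.

By \eqref{e:sweep}, $\nu_*$ has the density $1+\int(k*\nu_*)(x)M(x,t)\,dx$. For $t\in K_w$, the integral over $V_w^c$ is continuous in $t$, by \eqref{e:martin} and dominated convergence. The integral over $V_w$ is at most $C\sum_{j\ge n}I_{t|j}\le C\theta_1^n$ in absolute value. Hence the density is continuous.

Finally, let $\beta>Hq/(1-q)$. The sets $K_w$ with $|w|=n$ and $\omega(K_w)\le r_w^\beta$ have total $\omega$-measure at most $\sum_{|w|=n}\omega(K_w)^qr_w^{\beta(1-q)}$. This is summable in $n$ by \eqref{e:q}. So for $\omega$-a.e.\ $t$ we have $r_{t|n}^\beta<\omega(K_{t|n})$ for all large $n$, and the set of such $t$ has dimension at most $\beta$. The inequality $Hq/(1-q)<D$ is part of Theorem \ref{t:q}(a).
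\end{proof}

\section{The order of the correction}
\label{sec:order}

In this section $K$ is any nonempty compact subset of $[0,1]$, and $0<H\le1/2$. For a finite signed measure $\eta$ put
\[
\|\eta\|_H^2=\int_\bbr\frac{|\hat\eta(x)|^2}{1+|x|^{1+2H}}\,dx\,.
\]
This norm is dual, up to a constant factor, to the Sobolev norm $\|\cdot\|_W$ of order $H+1/2$. We say that a centered Gaussian process $X$ on $K$ is \emph{of type $H$}, with constant $A$, if
\[
A^{-1}\|\eta\|_H^2\le\Var\int X\,d\eta\le A\|\eta\|_H^2
\]
for all finite signed measures $\eta$ on $K$. Such a process has $E(X(t)-X(s))^2\le C|t-s|^{2H}$, and we take its continuous version. Moreover $\sigma_*^2>0$, and $\nu_*$ is unique by strict convexity.

For a finite measure $\mu$ on $K$ define
\[
\Lambda_X(\mu)=-\log E\Bigl[e^{-\int X\,d\mu}\,\one\bigl(\min_KX>0\bigr)\Bigr].
\]
This functional is increasing in $\mu$, and $\Lambda_{sX}(\mu)=\Lambda_X(s\mu)$ for $s>0$. For $s\ge1$ and independent $X$ and $Y$,
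\begin{equation}\label{e:sub}
\Lambda_X(s\mu)\le s\Lambda_X(\mu),\qquad\Lambda_{X+Y}(\mu)\le\Lambda_X(\mu)+\Lambda_Y(\mu)\,.
\end{equation}
The first bound is Jensen's inequality. The second holds because a sum of positive functions is positive.

We partition $[0,1]$ into dyadic intervals in the usual way. Call a dyadic interval $Q$ \emph{heavy} if $|Q|^H\mu(Q)>1$. The parent of a heavy interval is heavy. Let $\cT$ be the finite family consisting of $[0,1]$ and all heavy intervals, and let $N_H(\mu)$ be its cardinality.

\begin{theorem}\label{t:order}
Let $X$ be of type $H$ on a compact set $K\subset[0,1]$, with $0<H\le1/2$. For every finite measure $\mu$ on $K$ and every $u>0$,
\[
\Lambda_X(\mu)\asymp1-\log Ee^{-\int|X|\,d\mu}\asymp N_H(\mu),\qquad\Delta(u)\asymp N_H\bigl(u\nu_*/\sigma_*^2\bigr)\,,
\]
with constants depending only on $H$ and $A$. If $\nu_*$ has support $K$, then
\begin{equation}\label{e:exact}
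\Delta(u)=\Lambda_X\bigl(u\nu_*/\sigma_*^2\bigr)\,.
\end{equation}
\end{theorem}

\begin{proof}
Put $\Lambda^0(\mu)=\max\bigl(\log2,-\log Ee^{-\int|X|\,d\mu}\bigr)$, so that $\Lambda^0\le\Lambda_X$. Let $\nu=\nu_*/\sigma_*^2$ and $\Theta=\int R(s,\cdot)\,\nu(ds)$. As in \cite{WCS}, the Cameron-Martin formula for the shift $u\Theta$ gives
\[
e^{-\Delta(u)}=E\Bigl[e^{-u\int X\,d\nu}\,\one\bigl(X>-u(\Theta-1)\text{ on }K\bigr)\Bigr].
\]
By \eqref{e:KKT}, this implies \eqref{e:exact} when the support is $K$, and in general $\Lambda^0(u\nu)\le\Delta(u)\le\Lambda_X(u\nu)$. So it suffices to prove that $\Lambda_X(\mu)\le CN$ and $\Lambda^0(\mu)\ge cN$, where $N=N_H(\mu)$.

For the upper bound we confine $X$ to a band of variable width. Put
\[
\ell(x)=\min\Bigl(1,\min_{Q\in\cT}\bigl(|Q|+\dist(x,Q)\bigr)\Bigr),\qquad f=\ell^H.
\]
The function $\ell$ is $1$-Lipschitz and equals $1$ outside $[-1,2]$. If $\ell(x)\le2^{-j}$ with $j\ge1$, then $x$ is within $2^{-j}$ of an interval in $\cT$ of length $2^{-j}$. This gives the first of the bounds
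\begin{equation}\label{e:ell}
\int_{-1}^2\frac{dx}{\ell(x)}\le6N,\qquad\int f\,d\mu\le4N\,.
\end{equation}
For the second, partition $[0,1]$ into the intervals $Q\notin\cT$ whose parents are in $\cT$. There are at most $2N$ of them, they are not heavy, and $\ell\le2|Q|$ on $Q$.

We have $|f(x)-f(y)|\le\min\bigl(|x-y|^H,\ell(x)^{H-1}|x-y|\bigr)$. If $H<1/2$, it follows that $\int|f(x)-f(y)|^2|x-y|^{-2-2H}dy\le C/\ell(x)$. If $H=1/2$, it follows that $(f')^2\le1/\ell$. In both cases $\|f-1\|_W^2\le CN$ by \eqref{e:ell}. Hence $(\int f\,d\eta)^2\le CN\Var\int X\,d\eta$ for all $\eta$ on $K$. In other words, $f$ has squared Cameron-Martin norm at most $CN$.

Let $Y$ be the stationary process on $\bbr$ with $\Var\int Y\,d\eta=A\|\eta\|_H^2$. Put $x_0=0$ and $x_{i+1}=x_i+\ell(x_i)/2$, and stop at the first $x_n\ge1$. On $[x_i,x_{i+1}]$ the ratio $\ell/\ell(x_i)$ lies in $[1/2,3/2]$, so $n\le18N$ by \eqref{e:ell}. For large $C$, each of the events
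\[
|Y(0)|\le C,\qquad\max_{[x_i,x_{i+1}]}|Y-Y(x_i)|\le Cf(x_i),\quad0\le i<n,
\]
has probability at least $1/2$. By the Gaussian correlation inequality of \cite{Roy}, their intersection has probability at least $2^{-n-1}$. On the intersection, each of the integers $\lfloor Y(x_i)/f(x_i)\rfloor$ has a bounded number of possible values given the previous one. Fixing all these integers suitably, we find a set of paths of probability at least $e^{-CN}$, any two of which differ by at most $C_1f$ on $[0,1]$.

We now use Anderson's inequality and the Cameron-Martin shift inequality for symmetric sets; see \cite{LS}. The former, applied first to recenter and then to pass from $Y$ to $X$, gives $P(|X|\le C_1f\text{ on }K)\ge e^{-CN}$. The latter then gives
\[
P(C_1f\le X\le3C_1f\text{ on }K)\ge e^{-CN}.
\]
With \eqref{e:ell}, this proves that $\Lambda_X(\mu)\le CN$.

For the lower bound we may assume that heavy intervals exist. Go through them in order of increasing length. Keep an interval if its distance from every interval kept so far is at least its own length. List the kept intervals from left to right as $Q_1,\dots,Q_n$. Put $d_1=1$, and for $j\ge2$ put
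\[
d_j=\dist(Q_{j-1},Q_j)\ge\max(|Q_{j-1}|,|Q_j|)\,.
\]
A heavy interval of length $r$ is within distance $r$ of some $Q_j$ with $|Q_j|\le r$. Group these $Q_j$ into runs by joining $Q_j$ to $Q_{j-1}$ whenever $d_j<r$. Each run starts at an index with $|Q_j|\le r\le d_j$, and each later index adds at most $2d_j$ to its span. So the number of heavy intervals of length $r$ is at most
\[
C\,\#\{j:|Q_j|\le r\le d_j\}+C\sum_{j:\,d_j<r}d_j/r\,.
\]
Summing over dyadic $r$ gives
\begin{equation}\label{e:runs}
N\le C\sum_{j=1}^n\bigl(1+\log(d_j/|Q_j|)\bigr)\,.
\end{equation}

Let $\zeta_j=\mu(Q_j)^{-1}\int_{Q_j}X\,d\mu$. There is a smooth function $\psi$ that equals $1$ on $Q_j$, vanishes on $Q_1,\dots,Q_{j-1}$, and has $\|\psi\|_W^2\le Cd_j^{-2H}$. By duality, the conditional variance of $\zeta_j$ given $\zeta_1,\dots,\zeta_{j-1}$ is at least $cd_j^{2H}$. Hence $(\zeta_1,\dots,\zeta_n)$ has a density bounded by $\prod_jCd_j^{-H}$. For $s\ge1$ we get
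\[
Ee^{-s\int|X|\,d\mu}\le E\exp\Bigl\{-s\sum_j|Q_j|^{-H}|\zeta_j|\Bigr\}\le\prod_j\frac Cs\Bigl(\frac{|Q_j|}{d_j}\Bigr)^H.
\]
Take $s$ to be a large constant. By \eqref{e:runs} the product is at most $e^{-cN}$, and Jensen's inequality gives $\Lambda^0(\mu)\ge cN/s$.
\end{proof}

To obtain a limit we must be able to change the process without changing the leading constant. The constraint in $\Lambda_X$ is not symmetric, so Anderson's inequality does not apply to it. The next lemma serves as a substitute. Let $\cH$ be the completion of the space of signed measures on $K$ in the norm $\|\cdot\|_H$. Call two processes of type $H$ \emph{alike} if their covariance forms differ by a compact form on $\cH$. This is an equivalence relation.

\begin{lemma}\label{l:stable}
Let $X$ and $X'$ be alike. Let $\nu$ be a finite measure with support $K$ such that $N_H(u\nu)=O(u^q)$ as $u\to\infty$, for some $q\in(0,1)$. Then $\Lambda_X(u\nu)-\Lambda_{X'}(u\nu)=o(u^q)$.
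\end{lemma}

\begin{proof}
Use the covariance form of $X$ as the inner product on $\cH$. The form of $X'$ is then $I+T$, where $T$ is compact and $I+T\ge cI$. Since $\nu$ has full support, the measures $\psi\nu$ with $\psi$ bounded approximate all point masses, so they are dense in $\cH$. Given $\vep\in(0,1)$, we can therefore find an orthogonal projection $\Pi$ onto a finite-dimensional space of such measures with
\[
(1-\vep)(I+T)\le I+\Pi T\Pi\le(1+\vep)(I+T)\,.
\]
Let $X''$ have the form $I+\Pi T\Pi$. Its law has a density with respect to the law of $X$. As a function of the path $x$, this density is a ratio of two nondegenerate Gaussian densities, evaluated at finitely many integrals $\int x\psi\,d\nu$. So it lies between two positive constants on the set $\{x>0,\ \int x\,d\nu\le1\}$. The complement of this set contributes at most $e^{-u}$ to the expectations defining $\Lambda_X(u\nu)$ and $\Lambda_{X''}(u\nu)$. Both of these quantities are $O(u^q)$ by Theorem \ref{t:order}. Hence they differ by $O(1)$.

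The process $\sqrt{1+2\vep}\,X'$ has the law of $X''+Y$, where $Y$ is independent of $X''$ and its form lies between $\vep(I+T)$ and $3\vep(I+T)$. Thus $Y/\sqrt\vep$ is of type $H$ with a constant that does not depend on $\vep$. By monotonicity, \eqref{e:sub} and Theorem \ref{t:order},
\[
\Lambda_{X'}(u\nu)\le\Lambda_{X''}(u\nu)+CN_H(\sqrt\vep\,u\nu)\le\Lambda_X(u\nu)+C\vep^{q/2}u^q+O(1)\,.
\]
Divide by $u^q$, and let $u\to\infty$ and then $\vep\to0$. Exchanging the roles of $X$ and $X'$ completes the proof.
\end{proof}

\section{Tails of the minima on a Cantor set}
\label{sec:limit}

We return to the setting of Section \ref{sec:measure}.

\begin{theorem}\label{t:main}
Let $K$ be a self-similar Cantor set as in Section \ref{sec:measure}, let $0<H<1/2$, and let $q$ be defined by \eqref{e:q}, so that $D/(1+H)<q<D/(D+H)$. There is a finite measure $\chi$ on $K$, depending only on $K$ and $H$, with $\chi(K_w)\asymp(r_w^H\omega(K_w))^q$ and the following property. For every process $X$ satisfying (S) or (F),
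\[
\lim_{u\to\infty}u^{-q}\Bigl(\log P\bigl(\min_{t\in K}X(t)>u\bigr)+\frac{u^2}{2\sigma_*^2}\Bigr)
=-\frac{b^{q/2}}{\sigma_*^{2q}}\int_K\Bigl(\frac{d\nu_*}{d\omega}\Bigr)^qd\chi\,,
\]
where $d\nu_*/d\omega$ is the continuous density from Theorem \ref{t:nu}. The limit is finite and strictly negative.
\end{theorem}

We need three lemmas. The first one counts heavy intervals.

\begin{lemma}\label{l:count}
There is $q'\in(0,q)$ such that, uniformly in $\lambda\in\cM$ and $u\ge1$,
\[
N_H(u\lambda)\asymp u^q,\qquad N_{1/2}(u\lambda)\le Cu^{q'}.
\]
\end{lemma}

\begin{proof}
For $\beta\in\{H,1/2\}$ let $n_\beta(u)=1+\#\{w:ur_w^\beta\lambda(K_w)>1\}$. For a dyadic interval $Q$, the set $Q\cap K$ is covered by boundedly many $K_w$ with $r_w\asymp|Q|$. Each $K_w$ is covered by boundedly many $Q$ with $|Q|\asymp r_w$. Each word and each interval is used a bounded number of times in these covers. Hence $cn_\beta(cu)\le N_\beta(u\lambda)\le Cn_\beta(Cu)$.

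The words counted in $n_H(u)$ are the inner vertices of a finite full $m$-ary tree. Its leaves satisfy $p_w(\lambda)\asymp1/u$. By \eqref{e:v}, the sum of $p_w(\lambda)^qv(\lambda^w)$ over the leaves equals $v(\lambda)$. So the number of leaves is of order $u^q$, and so is $n_H(u)$.

Next, $n_{1/2}(u)\le1+u^{q'}\sum_w\bigl(r_w^{1/2-H}p_w(\lambda)\bigr)^{q'}$. Since $p_w(\lambda)\ge e^{-\bar\tau|w|}$, \eqref{e:q} shows that the series is bounded if $q'<q$ is close enough to $q$.
\end{proof}

For $0\le s<s'$, let $\xi_{s,s'}$ be the stationary Gaussian process with covariance function
\[
\int_s^{s'}(r-|t|)_+\,r^{2H-2}\,dr\,,
\]
which vanishes for $|t|\ge s'$. Put $\xi=\xi_{0,a}$. The restrictions of $\xi$ to $K_1,\dots,K_m$ are independent, and $\xi_{0,ar_w}\circ\phi_w$ has the law of $r_w^H\xi$. Let $X_n$ be the process on $K$ whose restrictions to the sets $K_w$, $|w|=n$, are independent and distributed as $\sqrt b\,\xi_{0,ar_w}$.

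\begin{lemma}\label{l:alike}
For $s>0$, the process $\xi_{s,s'}$ is of type $1/2$. If $X$ satisfies (S) or (F), then $X$, $\sqrt b\,\xi$ and all the $X_n$ are of type $H$ and are alike.
\end{lemma}

\begin{proof}
A covariance function $c_0+\int_0^\infty(r-|t|)_+\varphi(r)\,dr$, with $c_0\ge0$ and $\varphi\ge0$, has a spectral measure made of an atom $c_0$ at the origin and the density
\[
\frac2{\pi x^2}\int_0^\infty\sin^2(rx/2)\,\varphi(r)\,dr\,.
\]
For $\xi_{s,s'}$ with $s>0$ this density is of order $1/(1+x^2)$, which proves the first claim.

Suppose that $\varphi(r)\sim br^{2H-2}$ as $r\downarrow0$. Then the density is at least $c(1+|x|)^{-1-2H}$, and it is asymptotic to $c_Hb|x|^{-1-2H}$ at infinity. The functionals $\eta\mapsto\hat\eta(x)$ are uniformly bounded on $\cH$ for $x$ in a bounded set. So the frequencies in such a set contribute a trace class form. It follows that all processes of this kind with the same $b$ are of type $H$ and are alike. This covers $\sqrt b\,\xi_{0,s}$ for every $s>0$, and also (S), where $\varphi=R''$.

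Under (F), $X$ has on $K$ the law of $Y-Y(x_0)$, where $Y$ satisfies (S) and has covariance $C-|t|^{2H}/2$ on a long interval. Thus $\Var\int X\,d\eta\asymp\|\eta-\eta(K)\delta_{x_0}\|_H^2$. Testing against a bump function that equals $1$ on $K$ and vanishes at $x_0$ shows that $|\eta(K)|$ is at most a constant times either of $\|\eta\|_H$ and $\|\eta-\eta(K)\delta_{x_0}\|_H$. So these two norms are comparable, and $X$ is of type $H$. Its form differs from that of $Y$ by a bounded form of finite rank.

Finally, let $0<s<a\min_{|w|=n}r_w$. The restrictions of $\xi_{0,s}$ to the sets $K_w$, $|w|=n$, are independent. In particular, the maps $\eta\mapsto\eta|_{K_w}$ are bounded on $\cH$. The form of $X_n$ is that of $\sqrt b\,\xi_{0,s}$ plus the forms $b\Var\int_{K_w}\xi_{s,ar_w}\,d\eta$. These are nonnegative, and they are compact because $\xi_{0,s}$ and $\xi_{0,ar_w}$ are alike.
\end{proof}

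The third lemma is the renewal argument. It requires only a one-sided recursion.

\begin{lemma}\label{l:renewal}
There is a constant $M\in(0,\infty)$ such that
\[
\lim_{n\to\infty}\ \max_{|z|=n}\ \limsup_{u\to\infty}\Bigl|\frac{\Lambda_\xi(u\omega^z)}{u^qv(\omega^z)}-M\Bigr|=0\,.
\]
\end{lemma}

\begin{proof}
By independence, $\Lambda_\xi(u\lambda)$ is the sum of the corresponding functionals on $K_1,\dots,K_m$. On $K_i$ write $\xi$ as the independent sum $\xi_{0,ar_i}+\xi_{ar_i,a}$ and apply \eqref{e:sub}. The second summand is of type $1/2$. So Theorem \ref{t:order} and Lemma \ref{l:count} give
\begin{equation}\label{e:recursion}
\Lambda_\xi(u\lambda)\le\sum_{i=1}^m\Lambda_\xi\bigl(up_i(\lambda)\lambda^i\bigr)+Cu^{q'},\quad\lambda\in\cM,\ u\ge1\,.
\end{equation}
Put
\[
\Psi(\lambda,t)=\frac{\Lambda_\xi(e^t\lambda)}{e^{qt}v(\lambda)}+C_0e^{-(q-q')t},\qquad
\pi_w(\lambda)=\frac{p_w(\lambda)^qv(\lambda^w)}{v(\lambda)}\,.
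\]
By \eqref{e:v}, $\sum_{|w|=n}\pi_w(\lambda)=1$ for every $n$. Since $\tau_i\ge c$, a large choice of $C_0$ absorbs the error term in \eqref{e:recursion}, and
\begin{equation}\label{e:subharm}
\Psi(\lambda,t)\le\sum_{i=1}^m\pi_i(\lambda)\,\Psi\bigl(\lambda^i,t-\tau_i(\lambda)\bigr),\quad t\ge0\,.
\end{equation}
By Theorem \ref{t:order} and Lemma \ref{l:count}, $\Psi\asymp1$ on $\cM\times[0,\infty)$. By monotonicity and the first bound in \eqref{e:sub}, $\log\Lambda_\xi(e^t\lambda)$ is Lipschitz in $(\lambda,t)$. So $\Psi$ is uniformly continuous on that set.

For $t\ge0$ let $M(t)$ be the supremum of $\Psi$ over $\cM\times[t,\infty)$. It decreases to a limit $M>0$, and this gives the upper bound in the lemma. Iterating \eqref{e:subharm} shows that $M(t)$ is attained on $\cM\times[t,t+\bar\tau]$.

Fix $\vep>0$ and a word $z$. We claim that there is $y_0>0$ such that, for every $\lambda\in\cM$ and $y\ge y_0$, some word $w$ ending in $z$ satisfies
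\begin{equation}\label{e:hit}
|\tau_w(\lambda)-y|<\vep\,.
\end{equation}
By Theorem \ref{t:q}(b), there are words $x_1,\dots,x_k$ such that two of the sums $\sum_jn_jL(x_j)$, with integers $n_j\ge0$, differ by a number in $(0,\vep/2)$. These sums are then $\vep/2$-dense in a half-line. This remains true if all $n_j$ are required to exceed a given number. By \eqref{e:contract}, for each nonempty word $x$ the difference $\tau_{x^n}(\lambda)-nL(x)$ converges uniformly to a continuous function of $\lambda$. Hence, for $w=x_1^{n_1}\dots x_k^{n_k}z$, the difference $\tau_w(\lambda)-\sum_jn_jL(x_j)$ converges uniformly to a bounded function of $\lambda$ as $\min_jn_j\to\infty$. The claim follows.

Given a large $t$, choose $\lambda\in\cM$ and $y\in[y_0,y_0+\bar\tau]$ with $\Psi(\lambda,t+y)\ge M$. Then choose $w$ as in \eqref{e:hit}. The length of $w$ is bounded independently of $t$, so $\pi_w(\lambda)$ is bounded away from zero. Applying \eqref{e:subharm} $|w|$ times gives
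\[
M\le\pi_w(\lambda)\,\Psi\bigl(\lambda^w,t+y-\tau_w(\lambda)\bigr)+\bigl(1-\pi_w(\lambda)\bigr)M\bigl(t-\bar\tau|w|\bigr)\,.
\]
Therefore $\Psi(\lambda^w,t+y-\tau_w(\lambda))\ge M-o(1)$ as $t\to\infty$. The second argument is within $\vep$ of $t$, and $\varrho(\lambda^w,\omega^z)\le C\theta^{|z|}$ by \eqref{e:contract}. The lower bound in the lemma now follows from the uniform continuity of $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By \eqref{e:v}, the formula $\chi(K_w)=Mp_w(\omega)^qv(\omega^w)$ defines a finite measure on $K$ with the stated bounds. Let $\nu=\nu_*/\sigma_*^2$ and $g=\sqrt b\,d\nu/d\omega$. By Theorem \ref{t:nu}, $g$ is continuous and $\nu$ has support $K$. By Lemma \ref{l:count}, $N_H(u\nu)=O(u^q)$. So \eqref{e:exact} and Lemmas \ref{l:stable} and \ref{l:alike} give, for each fixed $n$,
\begin{align*}
\Delta(u)&=\Lambda_{X_n}(u\nu)+o(u^q)\\
&=\sum_{|w|=n}\Lambda_\xi\bigl(up_w(\omega)\,(g\circ\phi_w)\,\omega^w\bigr)+o(u^q)\,.
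\end{align*}
Bound $g\circ\phi_w$ by its minimum and its maximum, and apply Lemma \ref{l:renewal}. For some $\vep_n\to0$ we obtain
\begin{align*}
\liminf_{u\to\infty}u^{-q}\Delta(u)&\ge(1-\vep_n)\sum_{|w|=n}\chi(K_w)\min_{K_w}g^q,\\
\limsup_{u\to\infty}u^{-q}\Delta(u)&\le(1+\vep_n)\sum_{|w|=n}\chi(K_w)\max_{K_w}g^q.
\end{align*}
Both sums converge to $\int g^q\,d\chi$ as $n\to\infty$. This integral is positive, because $g$ is continuous and not identically zero, and $\chi$ has support $K$.
\end{proof}

\section{Examples}
\label{sec:examples}

The first example takes the stationary processes considered by \cite{WCS} and places them on the middle-third set.

\begin{example}
Let $R(t)=\exp\{-|t|^{2H}\}$ with $0<H<1/2$. Then (S) holds with $b=2H(1-2H)$ and $\delta=2H$. Let $K$ be the middle-third set, so that $D=\log2/\log3$. By Theorem \ref{t:main},
\[
P\Bigl(\min_{t\in K}X(t)>u\Bigr)=\exp\Bigl\{-\frac{u^2}{2\sigma_*^2}-(c+o(1))u^q\Bigr\}
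\]
for some $c\in(0,\infty)$, where $q$ solves
\[
\lim_{n\to\infty}\frac1{n\log3}\log\sum_{|w|=n}\omega(K_w)^q=Hq\,.
\]
The left side is the $L^q$-spectrum of $\omega$. If $\omega$ were the uniform measure on $K$, it would equal $D(1-q)$ and the solution would be $D/(D+H)$. The true exponent is strictly smaller. By Theorem \ref{t:nu}, the optimal measure is singular with respect to the uniform measure, although both have support $K$. We do not have a closed formula for $q$ or $c$.
\end{example}

The second example shows that Theorem \ref{t:main} does not extend to $H=1/2$.

\begin{example}
Let $R(t)=e^{-|t|}$, so that $X$ is the Ornstein-Uhlenbeck process. It is of type $1/2$ with an absolute constant. Let $K$ be any compact set with convex hull $[0,1]$. Let $G=(G^-,G^+)$ run over its bounded gaps, and let $|K|$ be its Lebesgue measure. For $K=[0,1]$ we have $\nu_*/\sigma_*^2=\frac12(\delta_0+\delta_1+dt)$; see \cite{AMS}. Outside a gap $G$, the Lebesgue measure on $G$ has the same convolution with $R$ as two atoms of mass $\tanh(|G|/2)$ at its ends. So, by \eqref{e:KKT}, for a general $K$,
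\[
\nu:=\frac{\nu_*}{\sigma_*^2}=\frac12\Bigl(\delta_0+\delta_1+\one_K\,dt+\sum_G\tanh(|G|/2)\,(\delta_{G^-}+\delta_{G^+})\Bigr).
\]

Let $u\ge1$ and $\vep=u^{-2/3}$. We claim that, with absolute constants,
\begin{equation}\label{e:OU}
\Delta(u)\asymp S(\vep):=\frac{|K|}\vep+\sum_G\log\Bigl(1+\frac{|G|}\vep\Bigr).
\end{equation}
The number of dyadic intervals of length $r$ that meet $K$ is of order $|K|/r+\sum_G\min(1,|G|/r)$. Hence the number of those with length at least $\vep$ is of order $S(\vep)$. We have $\nu([t,t+r])\ge cr$ for $t\in K$ and $r\le1$. So every such interval of length at least $C\vep$ is heavy for $u\nu$ or has a heavy neighbour of the same length. This gives $N_{1/2}(u\nu)\ge cS(\vep)$. Conversely, a heavy interval of length $r<\vep$ must contain an endpoint of a gap with $u|G|r^{1/2}>1$, or else contain $0$ or $1$ and satisfy $2ur^{1/2}>1$. There are at most $CS(\vep)$ such intervals. Now \eqref{e:OU} follows from Theorem \ref{t:order}.

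For a self-similar Cantor set of dimension $D$, \eqref{e:OU} gives $\Delta(u)\asymp u^{2D/3}$. The exponent is $D/(1+H)$ with $H=1/2$.

Finally, fix $D\in(0,1)$ and build $K$ from $m$ equally spaced intervals of length $r=m^{-1/D}$, with $m$ so large that $mr\le1/2$. Generation $n$ has $(m-1)m^{n-1}$ gaps, of length of order $r^{n-1}/m$. Therefore
\[
\vep^DS(\vep)\ge cm^{1-D}\ \text{ at }\vep=r^{n-1}/m,\qquad
\vep^DS(\vep)\le\frac CD\log m\ \text{ at }\vep=r^n,
\]
with absolute constants. If $m$ is large enough, \eqref{e:OU} shows that $u^{-2D/3}\Delta(u)$ has no limit. On the same set, $u^{-q}\Delta(u)$ converges for every process satisfying (S) or (F) with $H<1/2$.
\end{example}

\end{document}
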